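# A Repetition–Loss Law for Domain Data under Cross-Entropy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) observe that the best number of times to repeat a domain's data is almost a linear function of the domain's validation loss, and that it hardly depends on the amount of unique data. We ask whether a law lies behind this correlation. We keep their one-hot model with power-law frequencies and replace the squared loss by next-token cross-entropy. For every domain whose surprisal is concentrated around its entropy $H$, we prove that in the small-step limit the step size times the optimal repetition count is $\log V-H+O(1)$, where $V$ is the vocabulary size. The error is bounded uniformly in the vocabulary, the entropy, the amount of unique data and the size of a sufficiently large model. We also prove that the loss curves of different data sizes converge to one curve. In a large-vocabulary, high-entropy limit, so do the curves of domains that share a surprisal profile. These results give asymptotically optimal rules for transferring repetition counts across scales and domains.

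## 1 Introduction

High-quality domain data is scarce, so pretraining recipes repeat it. Too few repetitions leave the data underused, and too many cause overfitting. A recipe therefore needs a repetition count for each domain, preferably one that can be chosen without training the target model.

Li et al. [1] measure this count for four domains at a fixed tokens-per-parameter ratio (TPP). Its Pearson correlation with the minimum validation loss is $-0.944$, while its correlation with the fraction of unique data is $0.018$. They interpret the first number through one-hot linear regression, where less label noise delays the optimal stopping time.

However, this explains only the sign of the effect. Their noise theorem fixes the data and model sizes, and a noise variance has no direct translation into nats. Their scaling theorem makes the optimal count a power of the sample size, so it does not account for the second number. This leaves a natural question: *why should a loss, measured in nats, determine a number of repetitions regardless of the amount of data?*

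We answer this question for a one-hot softmax model. Write $r$ for the repetition count and $\eta$ for the step size per token. We prove three results.

- **The optimal count and the validation loss have a nearly constant sum.** We show that $\eta r^*=\log V-H+O(1)$. Once there is enough data, $H$ can be replaced by the minimum validation loss. The result is non-asymptotic and assumes no prior on the domain.

- **Unique data rescales the loss curve without moving its minima.** At fixed TPP, the centered and rescaled curve converges to a limit that involves neither the model size nor the unique fraction. A count tuned on a proxy is asymptotically optimal for every larger model.

- **The slope across domains is exactly $-1$.** In a large-vocabulary, high-entropy limit, domains with the same surprisal profile share one loss curve, translated by $\log V-H$.

The concentration assumption cannot simply be dropped. We construct two domains for which the lower loss comes with the smaller optimal count.

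## 2 Related Work

**Data Repetition in Pretraining.** Muennighoff et al. [2] quantify the diminishing value of repeated tokens. Sedova et al. [3] study mixtures and find that the optimum depends on the pool size and the training budget. Chai and Xiong [4] find that the best epoch count barely moves when unique data grows with model size. They also find a smaller optimum for GitHub than for CommonCrawl despite its lower entropy, so the ordering in [1] is not universal. These findings are empirical.

**Theory of Data Reuse and Early Stopping.** For least squares, Ali et al. [5] analyze the risk of gradient flow, and Shen et al. [6] bound its optimal stopping time. Yan et al. [7] show that larger datasets support more reuse. Yang et al. [8] derive stopping laws for random-feature ensembles. Wu et al. [9] prove risk bounds for early-stopped binary logistic regression. None of these models has a vocabulary or a next-token entropy.

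**Softmax Dynamics and Unseen Tokens.** Zucchet et al. [10] and Benhaim et al. [11] analyze softmax gradient flow on the population loss, where overfitting cannot occur. Our equation (5) is a variant of the integral formula in [11]. The closest mechanism is that of Yu et al. [12]. They trace overfitting under replay to rare contexts, where seen continuations crowd out unseen ones, and connect this to Good–Turing estimation. We determine when this cost overtakes the benefit of repetition. Our proofs use Good's leave-one-out identity [13], and the weights in Theorem 4.3 are those of Karlin's occupancy scheme [14]. The importance of examples seen once is also central to Feldman [15].

## 3 Setup

As in [1], knowledge unit $k\ge1$ has frequency $p_k=k^{-\alpha}/\zeta(\alpha)$, with $\alpha>1$. We view it as a context, followed by a token drawn from a distribution $P_k$ on $\{1,\dots,V\}$. A *domain* is the sequence $(P_k)$. Its entropy is $H=\sum_kp_kH(P_k)$, in nats.

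The unique data consists of $U$ independent context–token pairs $(k_i,y_i)$. A model of size $N$ has logits $z_k\in\mathbb R^V$ for $k\le N$ and predicts $q_k=\operatorname{softmax}(z_k)$. For $k>N$ it predicts the uniform distribution. We start from $z=0$ and follow
$$
\dot z=-\nabla_z\sum_{i=1}^U-\log q_{k_i}(y_i).
$$
This flow is the small-step limit of $r$ epochs with step size $\eta$ per token, at time $t=\eta r$. Summing the loss gives each presentation of a token the same weight for every $U$. This matches experiments that hold the learning rate and batch size fixed while varying the unique fraction.

The validation loss, averaged over the training data, is
$$
\mathcal R(t)=\mathbb E\sum_kp_k\sum_y-P_k(y)\log q_k(y;t).
$$
In particular, $\mathcal R(0)=\log V$ and $\mathcal R(t)\ge H$. We write
$$
\kappa=e^H,\qquad \Lambda=\log V-H,\qquad K=(U/\kappa)^{1/\alpha},\qquad \varepsilon=K^{1-\alpha}.
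$$
Here $\kappa$ is the perplexity. Contexts of rank about $K$ receive about $\kappa$ samples, and their total frequency is of order $\varepsilon$.

## 4 Analysis of the Optimal Repetition Count

In this section, we first locate the optimum and then identify the loss curve around it. Appendix A contains the proofs.

### 4.1 Dependence on the Validation Loss

**Assumption 4.1 (Concentrated surprisal).** There are $\theta\in(1-1/\alpha,1]$ and $\Delta\ge2$ such that, for every $k$, with $Y\sim P_k$ and $X=\kappa P_k(Y)$,
$$
\mathbb EX\le\Delta,\qquad \mathbb EX^{-\theta}\le\Delta,\qquad \mathbb EP_k(Y)\le1-1/\Delta .
$$

The first two conditions bound exponential moments of the surprisal $-\log P_k(Y)$ around $H$. The third excludes nearly deterministic contexts. For example, distributions that are uniform on $J\ge2$ tokens satisfy the assumption with $\theta=1$ and $\Delta=2$, for every $J$.

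**Theorem 4.2 (Repetition–loss law).** Under Assumption 4.1, there is $C=C(\alpha,\theta,\Delta)$ with the following property. If $\Lambda\ge2$, $U\ge\kappa$ and $N\ge CK$, then $\mathcal R$ attains its minimum, and every minimizer $t^*$ satisfies
$$
|t^*-(\log V-H)|\le C,\qquad |t^*+\mathcal R(t^*)-\log V|\le C(1+\varepsilon\Lambda).
$$
Moreover,
$$
\begin{aligned}
\mathcal R(\Lambda-s)-\mathcal R(\Lambda)&\ge\varepsilon\,(s/C-C), &&0\le s\le\Lambda,\\
\mathcal R(\Lambda+s)-\mathcal R(\Lambda)&\ge\varepsilon\,(\log(1+s)/C-C), &&s\ge0 .
\end{aligned}\tag{1}
$$

**Findings:** At fixed TPP we have $U=O(N)$, so $N\ge CK$ holds for all large models. Up to a bounded error, the optimal count is then an affine function of the loss, whatever the amount of unique data. For comparison, the scaling theorem of [1] has a source exponent $\beta>\alpha$ and gives $\Theta(U^{\alpha/\beta})$ steps on the averaged loss. In our units this is $t^*=\Theta(U^{\alpha/\beta-1})$.

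The intuition comes from tokens seen once in their context. Such a token starts at probability $1/V$, deserves a probability near $e^{-H}$, and gains about one unit of logit per unit of time. It therefore needs time $\log V-H$. More data changes which tokens are seen once, but leaves this distance unchanged.

### 4.2 Dependence on Unique Data and Model Size

Call a domain *homogeneous* if every $P_k$ is a permutation of one distribution $P$. Let $\ell_m(t)$ be the expected validation loss of one context trained on $m$ samples from $P$.

**Theorem 4.3 (Transfer across scales).** Fix a homogeneous domain satisfying Assumption 4.1, with $\Lambda\ge C+2$. Suppose that $U\to\infty$ and $N/U^{1/\alpha}\to\infty$. Then, locally uniformly for $t\ge2$,
$$
U^{1-1/\alpha}\big(\mathcal R(t)-\mathcal R(\Lambda)\big)\to
\Phi(t)=\frac{1}{\alpha\zeta(\alpha)^{1/\alpha}}\sum_{m\ge1}\frac{\Gamma(m+1-1/\alpha)}{m!}\big(\ell_m(t)-\ell_m(\Lambda)\big),
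$$
and the distance from $t^*$ to $\arg\min\Phi$ tends to zero. If a proxy and a target both follow such sequences, then
$$
\mathcal R_{\rm target}(t^*_{\rm proxy})-\min\mathcal R_{\rm target}=o(\varepsilon_{\rm target}).
$$

**Findings:** The unique fraction affects the height and depth of the curve, but asymptotically not the position of its minima. This is the pattern in the right panel of Figure 3 in [1]. The proxy may use any fixed positive unique fraction, and the target may be arbitrarily larger. By (1), missing the optimum by a large constant already costs order $\varepsilon$, so the transfer error is negligible on the relevant scale.

### 4.3 Dependence on the Domain

We next resolve the bounded error in Theorem 4.2. Let $X_\infty$ be a positive random variable, which we call the *profile*. For $x>0$ and $j\ge1$, put
$$
b_j=\mathbb E\,\frac{e^{-xX_\infty}(xX_\infty)^{j-1}}{(j-1)!}.
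$$
Consider the following equation for a bounded, positive, nonincreasing function $\varphi$ on $\mathbb R$:
$$
\frac1{\varphi(s)}=\frac1x+\sum_{j\ge1}\frac{b_j}{\xi_j(s)},\qquad
\xi_j(s)=\mathbf 1_{\{j=1\}}e^{-s}+\int_0^\infty je^{-j\tau}\varphi(s-\tau)\,d\tau. \tag{2}
$$
From its solution, define
$$
\psi_x(s)=\log\frac{\varphi(0)}{\varphi(s)}+\sum_{j\ge1}b_{j+1}\log\frac{\xi_j(s)}{\xi_j(0)},\qquad
\Psi(s)=\frac{1}{\alpha\zeta(\alpha)^{1/\alpha}}\int_0^\infty x^{-1/\alpha}\psi_x(s)\,dx .
$$

**Theorem 4.4 (Transfer across domains).** Consider a sequence of homogeneous domains satisfying Assumption 4.1 with fixed $\alpha,\theta,\Delta$. Suppose that $H$, $\Lambda$, $K$ and $N/K$ tend to infinity, at any relative rates, and that $X\to X_\infty$ in distribution. Then (2) has a unique solution for each $x$, and
$$
\varepsilon^{-1}\big(\mathcal R(\Lambda+s)-\mathcal R(\Lambda)\big)\to\Psi(s)
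$$
locally uniformly on $\mathbb R$. The distance from $t^*-(\log V-H)$ to the nonempty compact set $\arg\min\Psi$ tends to zero. For two such sequences with the same $\alpha$ and profile,
$$
\mathcal R_2(t_1^*+\Lambda_2-\Lambda_1)-\min\mathcal R_2=o(\varepsilon_2).
$$

**Findings:** With a common vocabulary, a count tuned on one domain transfers to another by the rule
$$
r_2=r_1+(H_1-H_2)/\eta .
$$
The proof also shows that $\varphi(-\infty)=xb_1$. This means that, before tokens seen once are fitted, the probability left on unseen tokens equals the Good–Turing estimate of the missing mass. Further repetition moves this reserve onto the tokens seen once.

## 5 Additional Analyses

### 5.1 An Explicit Safe Count

For the flat profile, the limit has a safe count with no unspecified constant.

**Proposition 5.1.** If $X_\infty=1$, then every $\psi_x$, and hence $\Psi$, is strictly decreasing on $(-\infty,0]$.

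**Findings:** The limiting loss keeps improving until $\eta r=\log V-H$. This holds separately for contexts at every sampling level $x$.

### 5.2 Domains with Unevenly Distributed Entropy

**Proposition 5.2.** For every $\alpha>1$, there are two domains on the same vocabulary with the following property. Whenever $U$ and $N/U^{1/\alpha}$ are large enough, the second has both a lower minimum validation loss and a smaller optimal repetition count than the first.

**Findings:** In the second domain, frequent contexts are deterministic and rare contexts are hard. The frequent contexts dominate the average loss, while the rare ones determine the count. Code that combines boilerplate with unpredictable identifiers may behave this way. This is a possible, untested explanation of the GitHub result in [4].

## 6 Conclusion and Future Directions

For a one-hot softmax model, the optimal repetition count is the gap between the initial and irreducible losses divided by the step size, up to $O(1/\eta)$. One mechanism thus yields both the dependence on validation loss and the insensitivity to unique data reported in [1].

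Our results concern gradient flow without shared parameters. Web data cannot interfere with the domain in this model, and we do not derive the model-size trends observed in [1]. The constant $C$ is not optimized, and we have not proved that $\Phi$ or $\Psi$ has a unique minimizer. Finite step sizes and interference from fresh data are natural next steps.

## Appendix A Proofs

Unless stated otherwise, the positive constants $c,C$ and those in $\lesssim$ depend only on $\alpha,\theta,\Delta$. We assume $\Lambda\ge2$ throughout.

### A.1 Dynamics of One Context

The contexts evolve separately. Fix one with $m\ge1$ samples and token counts $n_y$, so that $\dot z_y=n_y-mq_y$. Call $y$ *seen* if $n_y\ge1$. Let $d$ be the number of seen tokens and $d_j$ the number with count $j$.

Define a reference logit $z_0$ by
$$
e^{-z_0(t)}=1+m\int_0^t\Big(\sum_ye^{z_y}\Big)^{-1}d\tau .
$$
Every unseen token has logit $z_0$, because it solves the same differential equation. Put
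$$
w_y=e^{z_y-z_0},\qquad v_y=1/w_y,\qquad u=\frac{mV}{\sum_yw_y},\qquad h_y=\frac{\dot w_y}{w_y}.
$$
Direct computation gives
$$
mq_y=\frac{uw_y}V,\qquad h_y=n_y-\frac uV(w_y-1),\qquad \sum_yh_y=u, \tag{3}
$$
$$
\dot u=-u\sum_yq_yh_y,\qquad \dot h_y=\frac uV\Big((w_y-1)\sum_{y'}q_{y'}h_{y'}-w_yh_y\Big), \tag{4}
$$
$$
\dot v_y=-n_yv_y+\frac uV(1-v_y). \tag{5}
$$
For seen tokens, let $\delta_y=\log(n_y/(mq_y))$.

**Lemma A.1.**

(a) We have $0\le h_y\le n_y$, $1\le w_y\le e^{n_yt}$ and $q_y\le e^{n_yt}/V$. The functions $u$ and $v_y$ are nonincreasing, and $u(0)=m$.

(b) We have $(1/u)'\le1$. If $d_1\ge1$, then $1/u(t)\le1/d_1+e^t/V$.

(c) If $Vv_y(t_0)\le B$ for all seen $y$, then $s\,u(t_0+s)\le2d\log(5+B/d)$ for all $s>0$.

(d) For $t\ge2$, put $B(t)=Ve^{1-t}+4d\log(5+V/d)/t$. Then
$$
\max_{\rm seen}n_yVv_y(t)\le B(t),\qquad \sum_{\rm seen}n_y(e^{\delta_y(t)}-1)_+\le B(t).
$$

*Proof.* (a) By (5), $(1-v_y)'=n_y-(n_y+u/V)(1-v_y)$, so $w_y\ge1$. Hence (4) is a linear system for $h$ with nonnegative off-diagonal coefficients. Since $h(0)=n\ge0$, we get $h\ge0$. The remaining claims follow from (3) and (4).

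(b) We have $(1/u)'=\sum_yq_yh_y/u\le1$. Summing $h_y$ over the tokens seen once gives $u\ge d_1(1-ue^t/V)$, which rearranges to the second claim.

(c) Shift time so that $t_0=0$, and fix $T>0$. Let $A$ be the maximum of $su(s)$ on $[0,T]$, attained at $s$. On $[s/4,s/2]$ we have $u\le4A/s$. For seen $y$, (5) then gives
$$
n_yVv_y(s/2)\le Bn_ye^{-n_ys/4}+4A/s\le(2B+4A)/s .
$$
Also, $h_y\ge0$ implies $w_y(s)\le1+n_yVs/A$. Thus $w_y(s)/w_y(s/2)\le5+2B/A$. By (3),
$$
\frac A2\le\int_{s/2}^su=\sum_{\rm seen}\log\frac{w_y(s)}{w_y(s/2)}\le d\log(5+2B/A).
$$
If $A\ge2d$, this gives $A\le2d\log(5+B/d)$. Otherwise the same bound holds because $\log5>1$. Since $T$ is arbitrary, (c) follows.

(d) By (c) with $t_0=0$, we have $u(s)\le A_0/s$, where $A_0=2d\log(5+V/d)$. Integrate (5) from time $1$, and use $t/s\le1+t-s$ on $[1,t]$:
$$
n_yVv_y(t)\le Vn_ye^{-n_y(t-1)}+A_0\int_1^t\frac{n_ye^{-n_y(t-s)}}{s}\,ds\le Ve^{1-t}+\frac{2A_0}t .
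$$
Therefore $e^{\delta_y}=n_yVv_y/u\le B(t)/u$. Since $n_y-mq_y\le h_y$,
$$
n_y(e^{\delta_y}-1)_+=e^{\delta_y}(n_y-mq_y)_+\le B(t)h_y/u .
$$
Summing and using (3) finishes the proof. ∎

Since $5+V/d\le(5+e^\Lambda)(1+\kappa/d)$, we have $d\log(5+V/d)\le d(\Lambda+1)+\kappa$. This gives the first bound below. The second follows by applying (c) at $t_0=\Lambda$ with $B=6(d+\kappa)$:
$$
B(\Lambda+s)\le6e^{|s|}(d+\kappa)\quad(\Lambda+s\ge2),\qquad
u(\Lambda+s)\le\frac{5(d+\kappa)}s\quad(s>0). \tag{6}
$$
For $0\le t\le t'$, part (b) and $u(t)\le m$ also give
$$
1\le\frac{u(t)}{u(t')}\le2\,\frac{m+1}{d_1+1}\,(1+t'-t)\Big(1+\frac{me^{t'}}V\Big). \tag{7}
$$
Indeed, the ratio is at most $1+m(t'-t)$ when $d_1=0$, and at most $m/d_1+me^{t'}/V$ otherwise.

### A.2 Validation Loss of One Context

Let $P$ be the context's distribution, $L(t)=-\sum_yP_y\log q_y(t)$, and $M_j=\sum_{n_y=j}P_y$. By (3),
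$$
L(t)=H(P)+S(t)+\sum_{\rm unseen}P_y\log(VP_y)+M_0\log\frac m{u(t)},\qquad
S(t)=\sum_{\rm seen}P_y\log\frac{P_y}{q_y(t)}. \tag{8}
$$

**Lemma A.2.** Put $\chi=\sum_{\rm seen}(mP_y-n_y)^2/n_y$. Then
$$
S(t)\ge-M_0+\sum_{n_y=1}P_y\big(\log(VP_y)-t-1\big)_+\qquad(t\ge0),
$$
$$
S(t)\le\log\Big(1+\frac\kappa m\Big)+\frac{B(t)}{m+\kappa}+\frac{3\chi}{2m}\qquad(t\ge2).
$$

*Proof.* Each term $P_y\log(P_y/q_y)-P_y+q_y$ is at least $P_y(\log(P_y/q_y)-1)_+$. Also $\sum_{\rm seen}(P_y-q_y)\ge-M_0$. The lower bound now follows from Lemma A.1(a).

For the upper bound, put $\rho=m/(m+\kappa)$ and $\sigma_y=(\delta_y+\log\rho)_+$. Then $e^{\sigma_y}-1\le\rho(e^{\delta_y}-1)_+$. By the arithmetic–geometric mean inequality,
$$
mP_y\sigma_y\le n_y\sigma_y+\frac{n_y\sigma_y^2}2+\frac{(mP_y-n_y)^2}{2n_y}\le n_y(e^{\sigma_y}-1)+\frac{(mP_y-n_y)^2}{2n_y}.
$$
Lemma A.1(d) therefore gives
$$
\sum_{\rm seen}P_y\delta_y\le\log(1/\rho)+\frac{B(t)}{m+\kappa}+\frac{\chi}{2m}.
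$$
The remaining part of $S(t)$ is
$$
\sum_{\rm seen}P_y\log\frac{mP_y}{n_y}\le\sum_{\rm seen}P_y\Big(\frac{mP_y}{n_y}-1\Big)=\frac\chi m-M_0\le\frac\chi m .\qquad∎
$$

We now average over the $m$ samples and write $\ell_m=\mathbb EL$. Fix exponents $0<\theta_0<1-1/\alpha<\theta_1<\theta$, and set
$$
x=m/\kappa,\qquad f(x)=\min\{x^{-\theta_0},x^{-\theta_1}\}.
$$
Also set
$$
b=(4\Delta)^{1/\theta},\qquad a=\frac1{6\Delta^2+2b},\qquad a'=\frac a{2^{\alpha+3}\zeta(\alpha)},\qquad I=(a'\kappa,\,1+a\kappa].
$$
For $m\in I$, both $x$ and $f(x)$ lie between positive constants.

**Lemma A.3.** If $P$ satisfies Assumption 4.1, then for every $m\ge1$:

(i) $|\ell_m(\Lambda+s)-\ell_m(\Lambda)|\lesssim e^{|s|}f(x)$ whenever $\Lambda+s\ge2$.

(ii) $\ell_m(\Lambda)-H(P)\lesssim\Lambda f(x)$.

(iii) $\ell_m(\Lambda-s)-\ell_m(\Lambda)\ge c\mathbf 1_{\{m\in I\}}s-Cf(x)\log(2+s)$ for $0\le s\le\Lambda$.

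(iv) $\ell_m(\Lambda+s)-\ell_m(\Lambda)\ge c\mathbf 1_{\{m\in I\}}\log(1+s)-Cf(x)$ for $s\ge0$.

*Proof.* Let $Q=\sum_y\min\{1,mP_y\}$. Then
$$
\mathbb Ed\le Q,\qquad \mathbb EM_0\le\frac Qm=\mathbb E\min\Big\{1,\frac1{xX}\Big\}\le\min\{1,\Delta x^{-\theta}\}.
$$
We also have $\mathbb E\chi\le4Q$. To see this, let $n$ be binomial with mean $\mu$. If $\mu<1$, then $(\mu-n)^2/n\le n$ on $\{n\ge1\}$. If $\mu\ge1$, use $1/n\le2/(n+1)$ and $\mathbb E(n+1)^{-1}\le1/\mu$, together with
$$
\mathbb E\frac{(\mu-n)^2}{n+1}=(\mu+1)^2\,\mathbb E\frac1{n+1}-(\mu+1)\le2 .
$$
Lemma A.2 and (6) now give
$$
\mathbb E|S(\Lambda+s)|\lesssim e^{|s|}f(x)\qquad(\Lambda+s\ge2). \tag{9}
$$

Next, draw one more sample, and let $F$ be the fraction of the $m+1$ samples whose token occurs exactly once. The extra token is new with conditional probability $M_0$, in which case $F=(d_1+1)/(m+1)$. Exchangeability gives $\mathbb EF=\mathbb EM_0$ and, with Jensen's inequality,
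$$
\mathbb E\Big[M_0\log\frac{m+1}{d_1+1}\Big]=\mathbb E\Big[F\log\frac1F\Big]\le\mathbb EM_0\log\frac1{\mathbb EM_0}\lesssim f(x).
$$
Combining this with (7), we obtain for $0\le t\le t'$
$$
\mathbb E\Big[M_0\log\frac{u(t)}{u(t')}\Big]\lesssim f(x)\big(\log(2+t'-t)+(t'-\Lambda)_+\big). \tag{10}
$$

Part (i) follows from (8)–(10). For (ii), use (9), then (10) with $(t,t')=(0,\Lambda)$, and
$$
\mathbb E\sum_{\rm unseen}P_y\log(VP_y)\le\Lambda\,\mathbb EM_0+\mathbb E[Xe^{-xX}]\le\Lambda\,\mathbb EM_0+\min\{\Delta,1/x\}.
$$

For (iii), the sum over tokens seen once in Lemma A.2 has, at time $\Lambda-s$, expectation
$$
\mathbb E\big[xX(1-X/\kappa)^{m-1}(\log X+s-1)_+\big].
$$
Markov's inequality gives $1/b\le X\le b$ with probability at least $1/2$. On this event, $m\in I$ implies $(1-X/\kappa)^{m-1}\ge1-ab\ge1/2$. For $m\in I$, the expectation is therefore at least $a'(s-1-\log b)_+/(4b)$. The other terms of (8) are controlled by (9) and (10).

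For (iv), Lemma A.2, (8) and (9) give
$$
\ell_m(\Lambda+s)-\ell_m(\Lambda)\ge\mathbb E\Big[M_0\log\frac{u(\Lambda)}{u(\Lambda+s)}\Big]-Cf(x),
$$
and the logarithm is nonnegative. Suppose $m\in I$. Counting pairs of equal tokens gives $\mathbb E(m-d_1)\le m(m-1)\Delta/\kappa$, so $\mathbb P(d_1<m/2)\le2a\Delta$. Also $\mathbb EM_0\ge1-m\,\mathbb EP(Y)\ge1/\Delta-a\Delta$. Hence
$$
\mathbb E[M_0;\,d_1\ge m/2]\ge\frac1{2\Delta}.
$$
On $\{d_1\ge m/2\}$, Lemma A.1(b) gives $u(\Lambda)\ge c\kappa$. Since $d\le2\kappa$, (6) gives $u(\Lambda+s)\le15\kappa/s$. On this event the logarithm is at least $\log\max\{1,cs\}$, which proves (iv). ∎

### A.3 Proof of Theorem 4.2

Let $m_k\sim\mathrm{Binomial}(U,p_k)$ be the number of samples of context $k$. Its mean is $\mu_k=\kappa(k/K)^{-\alpha}/\zeta(\alpha)$. Jensen's inequality and $\mathbb E[1/m_k;\,m_k\ge1]\le2/\mu_k$ give
$$
p_k\,\mathbb E[f(m_k/\kappa);\,m_k\ge1]\lesssim K^{-\alpha}G(k/K),\qquad
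G(\omega)=\min_{i=0,1}\omega^{-\alpha(1-\theta_i)}. \tag{11}
$$
The function $G$ is decreasing. It is integrable on $(0,\infty)$ because $\alpha(1-\theta_1)<1<\alpha(1-\theta_0)$. Thus the sum of (11) over $k$ is $O(\varepsilon)$.

Put $K'=(4/a)^{1/\alpha}K\ge1$, and require $N\ge2K'$. For $k\in[K',2K']$ we have $2a'\kappa\le\mu_k\le a\kappa/4$. Therefore $\mathbb E[m_k;\,m_k\le a'\kappa]\le\mu_k/2$, and
$$
\mathbb E[m_k;\,m_k>1+a\kappa]=\mu_k\,\mathbb P\big(\mathrm{Binomial}(U-1,p_k)>a\kappa\big)\le\mu_k/4 .
$$
It follows that $\mathbb P(m_k\in I)\ge\mu_k/(4+4a\kappa)\ge a'/4$. Consequently,
$$
\sum_{k\le N}p_k\,\mathbb P(m_k\in I)\ge c\varepsilon .
$$

Apply Lemma A.3(iii) and (iv) to each $P_k$, conditionally on $m_k$, and sum. Contexts with $m_k=0$ or $k>N$ have constant loss. Absorbing $\log(2+s)$ into the linear term proves (1). Since $\mathcal R$ is continuous, (1) shows that its minimum is attained and that every minimizer is within a constant of $\Lambda$.

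Finally, the contexts with $m_k=0$ or $k>N$ have expected total frequency at most
$$
\sum_{k>K}p_k+\sum_{k\le K}p_k(1-p_k)^U\lesssim\varepsilon+K/U\lesssim\varepsilon .
$$
Each has excess loss $\log V-H(P_k)=\Lambda+\mathbb E\log X\le\Lambda+\Delta$. With Lemma A.3(ii) and (11), this gives
$$
0\le\mathcal R(t^*)-H\le\mathcal R(\Lambda)-H\lesssim\varepsilon\Lambda ,
$$
which proves the remaining claim. ∎

### A.4 Proof of Theorem 4.3

Set $\ell_0\equiv\log V$ and write $k=\lceil K\omega\rceil$. Then
$$
\frac{\mathcal R(\Lambda+s)-\mathcal R(\Lambda)}\varepsilon
=\frac1{\zeta(\alpha)}\int_0^{N/K}(k/K)^{-\alpha}\,\mathbb E\big[\ell_{m_k}(\Lambda+s)-\ell_{m_k}(\Lambda)\big]\,d\omega. \tag{12}
$$
By Lemma A.3(i) and (11), the integrand is bounded in absolute value by $Ce^{|s|}G(\omega)$.

For fixed $\omega$, the law of $m_k$ converges in total variation to a Poisson law with mean $\mu=\kappa\omega^{-\alpha}/\zeta(\alpha)$. The difference inside the expectation is bounded uniformly in $m_k$ and locally uniformly in $s$. Dominated convergence therefore applies, locally uniformly in $s$. Changing variables to $\mu$ and using
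$$
\int_0^\infty\mu^{m-1/\alpha}e^{-\mu}\,d\mu=\Gamma(m+1-1/\alpha)
$$
gives $\Phi$.

By Theorem 4.2, all minimizers lie in $[\Lambda-C,\Lambda+C]$, where the convergence is uniform. Their limit points thus minimize $\Phi$. The rescaled proxy and target curves differ by $o(1)$ on this interval, which proves the transfer claim. ∎

### A.5 Proof of Theorem 4.4

The moment bounds imply $0<X_\infty<\infty$ almost surely. Hence $\sum_jb_j=1$ and every $b_j$ is positive.

*Uniqueness.* Every solution of (2) is continuous, since the $\xi_j$ are continuous and $\xi_j\ge\varphi$. Letting $s\to-\infty$ in (2) gives
$$
\frac1{\varphi(-\infty)}=\frac1x+\frac{1-b_1}{\varphi(-\infty)},
$$
so $\varphi(-\infty)=xb_1$.

Let $\tilde\varphi$ solve (2) with $e^{-s}$ replaced by $Ae^{-s}$, where $A\ge1$. It has the same limit at $-\infty$. Suppose that $\tilde\varphi/\varphi$ reaches some $\vartheta>A$, for the first time at $s_0$. Then $\tilde\xi_j(s_0)\le\vartheta\xi_j(s_0)$ for every $j$. Because $\vartheta>1$, (2) gives $1/\tilde\varphi(s_0)>1/(\vartheta\varphi(s_0))$, a contradiction. Thus $\tilde\varphi\le A\varphi$.

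Taking $A=1$ proves uniqueness. Taking $\tilde\varphi=\varphi(\cdot-\tau)$ gives
$$
\varphi(s-\tau)\le e^\tau\varphi(s)\qquad(\tau\ge0). \tag{13}
$$

*Counts.* Consider one context with $m/\kappa\to x\in(0,\infty)$. Poisson approximation gives $\mathbb E[jd_j/m]\to b_j$ for $j\ge1$ and $\mathbb EM_j\to b_{j+1}$ for $j\ge0$. Replacing one sample $Y$ by $Y'$ changes $d_j$ by at most $2$ and $M_j$ by at most $P(Y)+P(Y')$. The Efron–Stein inequality gives
$$
\operatorname{Var}d_j\le2m,\qquad \operatorname{Var}M_j\le2m\sum_yP_y^3\le2m(\Delta/\kappa)^{3/2}\to0 .
$$
So the probability vectors $(jd_j/m)_{j\ge1}$ and $(M_j)_{j\ge0}$ converge in $\ell^1$, in probability. Every subsequence has a further subsequence on which they converge almost surely. We work on such a realization.

*Dynamics.* Let $v_j$ be the common value of $v_y$ among tokens of count $j$. Put
$$
\hat\varphi(s)=u(\Lambda+s)/\kappa,\qquad \hat\xi_j(s)=jVv_j(\Lambda+s)/\kappa .
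$$
The definition of $u$ reads
$$
\frac1{\hat\varphi}=\frac\kappa m\Big(1-\frac dV\Big)+\sum_j\frac{jd_j/m}{\hat\xi_j}.
$$
For bounded $s$, we have $\int_0^{\Lambda+s}u/V\le(\Lambda+s)m/V\to0$, and also $d/V\to0$. Solving (5) gives, uniformly in $j$,
$$
\hat\xi_j(s)=(1+o(1))\Big[je^{\Lambda-j(\Lambda+s)}+\int_0^{\Lambda+s}je^{-j\tau}\hat\varphi(s-\tau)\,d\tau\Big].
$$
The first term in brackets equals $e^{-s}$ for $j=1$ and tends to zero uniformly over $j\ge2$.

By Lemma A.1, $\hat\varphi$ is nonincreasing and
$$
(\kappa/d_1+e^s)^{-1}\le\hat\varphi(s)\le m/\kappa .
$$
Thus, for bounded $s$, the $\hat\xi_j(s)$ are bounded above and away from zero, uniformly in $j$. Helly's selection theorem provides pointwise limits of $\hat\varphi$ along subsequences. By dominated convergence, each limit solves (2). This proves existence, and uniqueness then gives $\hat\varphi\to\varphi$ and $\hat\xi_j\to\xi_j$.

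*Loss.* By (3),
$$
L=\log(mV)-\log u+\sum_{j\ge1}M_j\log v_j .
$$
Hence $L(\Lambda+s)-L(\Lambda)\to\psi_x(s)$ in probability. The convergence is locally uniform, because the increments of the two time-dependent terms are monotone in $s$ and have continuous limits.

To take expectations, note that $d\le m$ and $\chi\le m^2\sum_yP_y^2+m=O(m)$. For bounded $s$, Lemma A.2 and (6)–(8) therefore give
$$
|L(\Lambda+s)-L(\Lambda)|=O\Big(1+\log\frac{m+1}{d_1+1}\Big).
$$
This is $O(1)$ on $\{d_1\ge b_1m/2\}$ and is always $O(\log m)$. By Chebyshev's inequality, the complement of that event has probability $O(1/m)$. Thus $\ell_m(\Lambda+s)-\ell_m(\Lambda)\to\psi_x(s)$ locally uniformly.

*Summation.* In (12), for fixed $\omega$, we have $m_k/\kappa\to x=\omega^{-\alpha}/\zeta(\alpha)$ in probability. By Lemma A.3(i) and $\mathbb E[\kappa/m_k;\,m_k\ge1]\le2\kappa/\mu_k$, the supremum over bounded $s$ of the difference inside the expectation is bounded in $L^{1/\theta_0}$. It is therefore uniformly integrable, and the expectation tends to $\psi_x(s)$. Dominated convergence with the bound $Ce^{|s|}G(\omega)$, followed by a change of variables to $x$, gives $\Psi$.

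The function $\Psi$ is continuous and tends to infinity at both ends by (1). The claims about minimizers and transfer follow as in A.4. ∎

### A.6 Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Here $b_2=xb_1=\varphi(-\infty)$. Put $y_j=\varphi/\xi_j\le1$ and $g_j=-\xi_j'/\xi_j=j(1-y_j)$. By (13), $0\le g_j\le1$, so (2) may be differentiated term by term. With $\lambda=-\varphi'/\varphi\in[0,1]$, we obtain
$$
\lambda=\sum_{j\ge1}b_jy_jg_j,\qquad \psi_x'=\lambda-\sum_{j\ge1}b_{j+1}g_j .
$$
Let $\lambda^*=\sup_{s\le0}\lambda(s)$ and $\bar y=b_2/(1+b_2)\le1/2$. For $s\le0$, we have $\xi_1\ge1+\varphi$, so $y_1\le\bar y$. The integral formula for $\xi_j$ also gives $g_j\le\lambda^*$ for $j\ge2$. Hence
$$
\lambda^*\le b_1\bar y(1-\bar y)+(1-b_1)\lambda^*,
$$
and so $\lambda^*\le\bar y(1-\bar y)$. Therefore $\psi_x'\le(\bar y-b_2)(1-\bar y)<0$ on $(-\infty,0]$. ∎

*Proof of Proposition 5.2.* In the first domain, every $P_k$ is uniform on two tokens. Its minimum loss is at least $\log2$, and Theorem 4.2 gives $t^*\ge\log(V/2)-C$.

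In the second domain, $P_k$ is a point mass for $k\le k_0$ and is uniform on $J$ tokens for $k>k_0$. Apply A.3 to the contexts $k>k_0$, with $\kappa=J$, $\Lambda=\log(V/J)$, $\theta=1$ and $\Delta=2$. Once $K>k_0$, their contribution to the loss satisfies (1), and their excess loss at time $\Lambda$ is $O(\varepsilon\Lambda)$.

A deterministic context has nonnegative loss at all times. With $m\ge1$ samples, its loss at time $\Lambda$ is $\delta_y\le B(\Lambda)/m$ by Lemma A.1(d). For fixed $J,V,k_0$, the deterministic contexts thus contribute $O(1/U)=o(\varepsilon)$ at time $\Lambda$. For large $U$, it follows that $t^*\le\log(V/J)+C$ with $C=C(\alpha)$. The minimum loss tends to $\log J\sum_{k>k_0}p_k$.

Choose $J$ with $\log(J/2)>2C$, then $V\ge e^2J$, and finally $k_0$ so large that this limit is less than $\log2$. ∎
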